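# A sharp oscillation criterion for Newton's method for real symmetric eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let $A$ be a real symmetric matrix, not a multiple of the identity, with smallest eigenvalue $\lambda_1$ and smallest distance $g$ between distinct eigenvalues. For $\gamma>\max(0,-\lambda_1)$, Kim (Numer. Math. 142:941–971, 2019) applied Newton's method to $\frac12\langle \mathbf x,A\mathbf x\rangle+\frac\gamma2\|\mathbf x\|^2-\gamma\|\mathbf x\|$ and stated that convergence of the norms of the iterates implies convergence to an eigenvector. We show that this statement overlooks a family of 2-cycles, and we prove a corrected version under a weaker hypothesis. If all Newton systems are nonsingular and the eigenvalue estimates $\gamma(\|\mathbf x_k\|^{-1}-1)$ have asymptotic oscillation less than $\sqrt2\,g$, then the iterates converge quadratically to an eigenvector or tend to one of these 2-cycles. The constant $\sqrt2$ is the best one independent of $\gamma$, for every such $A$. For almost every initial vector, an oscillation less than $\max\{\sqrt2\,g,\frac15\sqrt{g(\gamma+\lambda_1)}\}$ is equivalent to convergence to an eigenvector. The hypothesis cannot be omitted, since the method has an attracting 4-cycle for some $A$ and $\gamma$.

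**Mathematics Subject Classification** 49M15 · 65F15

## 1 Introduction

Eigenvectors of a symmetric matrix can be described as critical points of functionals on the whole space, so they can be computed without a normalization constraint. Principles of this kind were studied by Auchmuty [1] and by Mongeau and Torki [2]. Kim [3,4] considered a functional for which the norm of a critical point determines the eigenvalue. Newton's method for it is a shifted inverse iteration whose shift is read off from the norm of the current iterate. For other connections between Newton's method and inverse iteration, see [5,6].

The main convergence result for this method is [4, Theorem 1], which also appears in [3]. It assumes that the iterates $\mathbf x_k$ are uniquely computable, that no shift is exactly an eigenvalue, and that $\|\mathbf x_k\|$ converges. It concludes that $\mathbf x_k$ converges to an eigenvector. We know of no later correction or strengthening. For comparison, the symmetric Rayleigh quotient iteration either converges to an eigendirection or alternates asymptotically between two directions, and it converges from almost every start [7,8]. For nonsymmetric matrices it can fail on open sets [9]. The symmetric theory rests on the decrease of the residual norms, which does not hold for Kim's method.

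In this paper we replace convergence of the norms by a bound on the oscillation of the eigenvalue estimates, and we find the optimal bound in terms of the spectral gap. If the Newton systems are nonsingular and the oscillation is less than $\sqrt2$ times the smallest gap, then the iterates converge to an eigenvector or to an explicit 2-cycle (Theorem 1). The 2-cycles have constant norm, so [4, Theorem 1] is false as stated. Its conclusion does hold for almost every start, and under a bound on the oscillation that grows like $\sqrt\gamma$ with the parameter $\gamma$ of the functional (Theorem 2). The proof of the latter result uses a measure that the iteration expands, an idea due to Rantzer [10] and Vaidya and Mehta [11].

Section 2 contains the two convergence theorems. Section 3 gives periodic orbits that show the need for the 2-cycles, the optimality of $\sqrt2$, and the failure of unconditional almost everywhere convergence. Section 4 concludes.

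## 2 Analysis of Newton's method

Let $A$ be a real symmetric $N\times N$ matrix with *distinct* eigenvalues $\lambda_1<\dots<\lambda_n$, $n\ge2$, of arbitrary multiplicities. Throughout, $\gamma>\max(0,-\lambda_1)$ and
$$F_A(\mathbf x)=\tfrac12\langle\mathbf x,A\mathbf x\rangle+\tfrac\gamma2\|\mathbf x\|^2-\gamma\|\mathbf x\|.$$
We put
$$g=\min_j(\lambda_{j+1}-\lambda_j),\qquad h=\frac g\gamma,\qquad M=I+\frac1\gamma A,\qquad \mu_j=1+\frac{\lambda_j}\gamma>0 .$$
For $\mathbf x\ne0$ write $\sigma=1/\|\mathbf x\|$ and $\mathbf y=\sigma\mathbf x$. Then $\mathbf x$ is a critical point of $F_A$ exactly when $M\mathbf y=\sigma\mathbf y$, and Newton's method is
$$H(\mathbf x_k)\mathbf x_{k+1}=\mathbf y_k,\qquad H(\mathbf x)=M-\sigma I+\sigma\mathbf y\mathbf y^T. \tag{1}$$
We call $\mathbf x_0\neq0$ *admissible* if every $H(\mathbf x_k)$ is nonsingular. The eigenvalue estimates and their oscillation are
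$$\ell_k=\gamma(\sigma_k-1),\qquad \Omega=\limsup_k\ell_k-\liminf_k\ell_k .$$

Let $c_k=\mathbf y_k^T\mathbf y_{k+1}$ and $s_k^2=1-c_k^2$. Multiplying (1) by $\mathbf y_k^T$ gives $\mathbf y_k^TM\mathbf x_{k+1}=1$. Hence (1) is equivalent to
$$(M-\sigma_kI)\mathbf y_{k+1}=t_k\mathbf y_k,\qquad \sigma_{k+1}=\mathbf y_k^TM\mathbf y_{k+1}, \tag{2}$$
where necessarily $t_k=\sigma_{k+1}-\sigma_kc_k$ (compare [4, (4) and (6)]). In particular $0<\sigma_k\le\mu_n$ for $k\ge1$, and $\Omega=0$ whenever $\|\mathbf x_k\|$ converges. We write
$$a=\liminf_k\sigma_k,\qquad b=\limsup_k\sigma_k,\qquad\text{so that } b-a=\Omega/\gamma .$$

### 2.1 Convergence from an arbitrary admissible vector

**Theorem 1** *Let $\mathbf x_0$ be admissible. Suppose that $\Omega<\sqrt2\,g$, or that $[\liminf\ell_k,\limsup\ell_k]$ contains no eigenvalue of $A$. Then one of the following holds.*

*(i) $\mathbf x_k$ converges Q-quadratically to an eigenvector of $A$ for some $\lambda_j$, of norm $\gamma/(\gamma+\lambda_j)$.*

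*(ii) There are eigenvalues $\lambda<\tilde\lambda$ with unit eigenvectors $\mathbf q,\tilde{\mathbf q}$ such that $\mathbf x_{2k}\to\mathbf x^+$ and $\mathbf x_{2k+1}\to\mathbf x^-$, where*
$$\mathbf x^\pm=\frac{2\gamma}{2\gamma+\lambda+\tilde\lambda}\left(\pm\sqrt p\,\mathbf q+\sqrt{1-p}\,\tilde{\mathbf q}\right),\qquad p=\frac{\tilde\lambda-\lambda}{2(2\gamma+\lambda+\tilde\lambda)}. \tag{3}$$

The proof needs two inequalities. The first confines the limiting dynamics to planes.

**Lemma 1** *Let $\alpha,\beta\ge\frac12$ and $\alpha+\beta<\sqrt2$. There is $\theta\in(0,1)$ such that $|u|<(1+u)^\theta(1-u)^{1-\theta}$ for all $u\in[-\alpha,\beta]$.*

*Proof* By symmetry assume $\alpha\le\beta$. Note that $\beta<0.915$. The right side is concave in $u$ and the left side is convex, so it suffices to check the endpoints of an interval containing $[-\alpha,\beta]$. At $\beta$ and $-\alpha$ the conditions read $G(\beta)<\theta<1-G(\alpha)$, where, for $v=\tanh z$,
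$$G(v)=\frac{\log\frac v{1-v}}{\log\frac{1+v}{1-v}}=\frac12+\frac{\log\sinh z}{2z},\qquad G'(v)=\frac{\cosh^2z}{2z^2}\,(z\coth z-\log\sinh z).$$
The last factor decreases to $\log 2$, so $G$ is increasing. Also $G(\frac12)=0$. The function $\cosh z/z$ decreases while $z\tanh z<1$, which holds for $v\le\frac56$ because $\frac5{12}\log11<1$. Thus $G$ is concave on $[\frac12,\frac56]$. If $\beta\le\frac56$, it follows that $G(\alpha)+G(\beta)<2G(1/\sqrt2)=1$, and $\theta$ exists.

If $\frac56<\beta\le0.9$, then $\alpha<0.581$. Here $\theta=\frac34$ works, since $1.9^3\cdot0.1>0.9^4$ and $0.419^3\cdot1.581>0.581^4$. If $\beta>0.9$, then $\alpha<0.515$. Here $\theta=\frac45$ works, since $1.915^4\cdot0.085>0.915^5$ and $0.485^4\cdot1.515>0.515^5$. □

The second inequality concerns the function that governs the iteration in a plane. For $0\le\nu<1$ define
$$D(T,T')=\frac{1-cc'-\nu ss'}{1-\nu}=ss'+\frac{1-cc'-ss'}{1-\nu}, \tag{4}$$
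where $c=(1+T^2)^{-1/2}$, $s=cT$, and $c',s'$ are defined in the same way from $T'$. The second expression is nondecreasing in $\nu$, so $D\ge1-cc'$. For $S,S'\ge0$ put $E(S,S')=D(S,-S')$. Both $D$ and $E$ are symmetric, and $E$ is strictly increasing in each variable. Moreover $D(T,T')\le E(|T|,|T'|)$, with equality if $TT'\le0$. We set
$$r_*=\sqrt2-1,\qquad\text{so that}\quad r_*(1+r_*)=1-r_*.$$

**Lemma 2** *Suppose that $T\ne0$, $0\le r\le r_*$, $T'/T\le r$ and $D(T,T')<1-1/\sqrt2$. Then*
$$E(|T|,\rho|T|)\le\Big(\frac{1+\rho}{1-r}\Big)^2D(T,T')\qquad\text{for }0\le\rho\le1 .$$

*Proof* We may assume $T>0$. Write $D=D(T,T')$ and $P=(1-c)/(1-\nu)$. We first show, without using the upper bound on $D$, that
$$D\ge(1-r)^2\min(P,1). \tag{5}$$
If $T'\le0$, then $D\ge P$. So let $T'=uT$ with $0<u\le r$. Then $c'\ge c$ and $s'=c'us/c$. If $\nu\le c$, we have
$$\nu ss'\le c'us^2\le2c'u(1-c),\qquad c(1-c')=c'u^2(1-c)\frac{c'(1+c)}{c(1+c')}\ge c'u^2(1-c).$$
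Therefore
$$(1-\nu)D=1-c+c(1-c')-\nu ss'\ge(1-c)\big(1-c'(2u-u^2)\big)\ge(1-c)(1-u)^2 .$$
If $\nu>c$, comparison with $\nu=c$ gives $D\ge(1-u)^2$. This proves (5).

Since $1-1/\sqrt2<(1-r_*)^2$, (5) forces $P<1$. Thus $\nu<c$ and $P\le D/(1-r)^2$. Also $c>1/\sqrt2$, because $D\ge1-c$. Let $c'',s''$ correspond to $\rho T$. Using $1-c''\le\rho^2T^2/2$ and $s''\le\rho T$, we obtain
$$E(T,\rho T)=\frac{1-c+c(1-c'')+\nu ss''}{1-\nu}\le P\Big[1+(1+c)\Big(\rho+\frac{\rho^2}{2c}\Big)\Big]\le P(1+\rho)^2 ,$$
where the last step holds because $\rho\le2c$. □

*Proof of Theorem 1* **Step 1: reductions.** Let $V_k$ be the span of the projections of $\mathbf x_k$ on the eigenspaces of $M$. It is invariant under $M$ and $H(\mathbf x_k)$, so $V_{k+1}\subset V_k$. After discarding finitely many iterates, $V_k=V$ is constant. If $\dim V=1$, the sequence is constant and critical after one more step.

Otherwise we restrict $M$ to $V$ and relabel. We may thus assume that $M=\operatorname{diag}(\mu_1,\dots,\mu_n)$, that $n\ge2$, that $\mu_{j+1}-\mu_j\ge h$, and that no coordinate $y_{k,j}$ vanishes. By (2), $t_k\neq0$, $\sigma_k\ne\mu_j$, and
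$$y_{k+1,j}=\frac{t_k\,y_{k,j}}{\mu_j-\sigma_k}. \tag{6}$$
The matrix $H$ is now nonsingular at each critical point $\pm\mathbf e_j/\mu_j$. By the local quadratic convergence of Newton's method, (i) holds as soon as $(\sigma_k,\mathbf y_k)$ accumulates at a pair $(\mu_j,\pm\mathbf e_j)$. We assume that there is no such *critical* accumulation point, and prove (ii).

Let $\Lambda$ be the set of two-sided sequences that are termwise limits of $(\sigma_{k_l+k},\mathbf y_{k_l+k})_{k}$ for some $k_l\to\infty$. This set is nonempty, shift invariant and compact in the product topology. Its members satisfy (2), and their terms are exactly the accumulation points of the original sequence. We use the same letters for members of $\Lambda$; for them $\sigma_k\in[a,b]$.

**Step 2: each member of $\Lambda$ lies in a plane $\operatorname{span}(\mathbf e_i,\mathbf e_{i+1})$ with $b-a<\sqrt2(\mu_{i+1}-\mu_i)$.** Put $m_j=(\mu_j+\mu_{j+1})/2$. Along the original sequence, (6) shows that $y_{k,j}/y_{k,j+1}\to0$ if $m_j<a$, and that $y_{k,j+1}/y_{k,j}\to0$ if $m_j>b$.

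If $[a,b]$ contained no midpoint, all coordinates but one would tend to zero, and (2) would give a critical accumulation point. If it contains exactly one midpoint $m_i$, all coordinates other than $i$ and $i+1$ tend to zero. The claim then follows under either hypothesis of the theorem.

In the remaining case $[a,b]$ contains an eigenvalue of $M$, so $b-a<\sqrt2h$. It then contains exactly two midpoints $m_{i-1},m_i$. Apply Lemma 1 with $\alpha=(\mu_i-a)/h$ and $\beta=(b-\mu_i)/h$. For $\sigma=\mu_i+hu\in[a,b]$ we have
$$\sigma-\mu_{i-1}\ge h(1+u)>0,\qquad \mu_{i+1}-\sigma\ge h(1-u)>0 .$$
By (6) and Lemma 1, $|y_{k,i-1}|^\theta|y_{k,i+1}|^{1-\theta}/|y_{k,i}|$ tends to zero geometrically. Hence a member of $\Lambda$ is supported on the coordinates $i-1,i,i+1$ and satisfies $y_{k,i-1}y_{k,i+1}=0$ for all $k$.

Since $\mu_{i\pm1}\notin[a,b]$, a zero in either of these two coordinates persists at later times by (2). They cannot vanish together, as the next term would be critical. So the same one vanishes for all $k$, which proves the claim.

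**Step 3: the recursion in a plane.** Fix such a plane, with eigenvalues $\mu<\tilde\mu$, and put $m=(\mu+\tilde\mu)/2$ and $\nu=\mu/\tilde\mu$. Number its coordinates $1,2$. Let $\Lambda'$ be the set of members of $\Lambda$ in this plane, assumed nonempty. It is compact and shift invariant.

On $\Lambda'$ we have $\|M\mathbf y_k\|\ge m$. Indeed, suppose that $\|M\mathbf y_k\|\le m'<m$. Then $y_{k,1}\ne0$ and $\sigma_k=\mathbf y_{k-1}^TM\mathbf y_k\le m'$. By (2), the next step multiplies $|y_{k,2}/y_{k,1}|$ by at most
$$\max_{0\le\sigma\le m'}\frac{|\mu-\sigma|}{\tilde\mu-\sigma}<1 .$$
In particular $\|M\mathbf y_{k+1}\|\le m'$. By induction $y_{k,2}\to0$, and so $\sigma_k\to\mu$. The set of accumulation points of the original sequence is closed, so it would contain a critical pair.

It follows that $T_k=y_{k,1}/y_{k,2}$ is finite and that $T_k^2<1/\nu$. The reason is that $\|M\mathbf y\|^2$ decreases with $T^2$ and equals $\mu\tilde\mu<m^2$ at $T^2=1/\nu$. Now
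$$0\le\sigma_{k+1}=\tilde\mu\,y_{k,2}\,y_{k+1,2}(1+\nu T_kT_{k+1})$$
shows that $y_{k,2}$ has constant sign. With $\delta_k=(\tilde\mu-\sigma_k)/(\tilde\mu-\mu)$, (2) becomes
$$(\delta_k-1)T_{k+1}=\delta_kT_k,\qquad \delta_{k+1}=D(T_k,T_{k+1}). \tag{7}$$

Suppose that $T_{k+1}=0$. Then $\delta_kT_k=0$. Since $D\ge1-cc'$, the equality $\delta_k=0$ also forces $T_k=0$. So $T_k=T_{k+1}=0$ and $\delta_{k+1}=0$, which is a critical pair. Consequently $S_k:=|T_k|>0$, $\delta_k>0$ and $\delta_k\ne1$ for all $k$. By Step 2, any two of the $\delta_k$ differ by less than $\sqrt2$.

**Step 4: on $\Lambda'$, $\delta_k>1$ implies $S_{k+2}>S_k$.** Suppose that $\delta_2>1$ and $S_4\le S_2$. Write $\delta_2=1/(1-r)$ with $0<r<1$, so that $T_2=rT_3$. From $S_4/S_3\le r$ we get $\delta_3\le r/(1+r)$. Hence
$$\sqrt2>\delta_2-\delta_3\ge\frac{1+r^2}{1-r^2},$$
which gives $r<r_*$ and $\delta_3<1-1/\sqrt2$. Therefore every $\delta_k$ is less than $1+1/\sqrt2=1/(1-r_*)$. In particular $T_0/T_1=1-1/\delta_0<r_*$.

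If $S_1\le S_3$, Lemma 2 applied to $(T_3,T_2)$ gives
$$\frac1{1-r}=D(T_1,T_2)\le E(S_3,rS_3)\le\Big(\frac{1+r}{1-r}\Big)^2\delta_3\le\frac{r(1+r)}{(1-r)^2}.$$
Thus $1-r\le r(1+r)$, contrary to $r<r_*$.

If $S_1>S_3$, put $\rho=S_2/S_1<r$. Then $\delta_1=\rho/(1+\rho)<1-1/\sqrt2$. Lemma 2 applied to $(T_1,T_0)$, with $r_*$ in place of $r$, gives
$$\frac1{1-r}=E(S_1,\rho S_1)\le\frac{\rho(1+\rho)}{(1-r_*)^2}<\frac{r(1+r)}{(1-r_*)^2}.$$
Thus $r(1-r^2)>(1-r_*)^2=r_*(1-r_*^2)$. This is impossible, because $r(1-r^2)$ increases on $[0,r_*]$.

**Step 5: $\Lambda'$ consists of 2-cycles.** Let $S_*$ solve $E(S_*,S_*)=\frac12$, that is,
$$\frac{S_*^2}{1+S_*^2}=\frac{1-\nu}{2(1+\nu)} .$$
This value is the number $p$ in (3).

Choose a member of $\Lambda'$ that minimizes $S_4$. By shift invariance, $S_2,S_3,S_5\ge S_4$. Step 4 and (7) give $\delta_2<1$ and $\delta_3\le\frac12\le\delta_4$. So $T_2,T_3,T_4$ alternate in sign, and
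$$\tfrac12\ge\delta_3=E(S_2,S_3)\ge E(S_4,S_3)=\delta_4\ge\tfrac12 .$$
Hence $S_3=S_4=S_*$. This proves that $S_k\ge S_*$ throughout $\Lambda'$.

Next put $L_k=\min(S_k,S_{k+1})$. If $\delta_k>1$, then $L_{k+1}>L_k$ by (7) and Step 4. If $\delta_k<1$, then $\delta_{k+1}=E(S_k,S_{k+1})\ge\frac12$, so $L_{k+1}=S_{k+1}\ge L_k$.

Take a member that maximizes $L_0$. Then $L_k=L_0$ for $k\ge0$, so $\delta_k<1$ and $S_{k+1}=L_0$ for $k\ge0$. Thus $\frac12=\delta_2=E(L_0,L_0)$, and $L_0=S_*$. It follows that $L_k=S_*$ throughout $\Lambda'$. Every member therefore has $\delta_k<1$ and $S_{k+1}=S_*$ for all $k$, and hence $\sigma_k=m$ and $T_{k+1}=-T_k$.

We have shown that $\Lambda$ consists of finitely many 2-cycles of the form (3). The original sequence $(\sigma_k,\mathbf y_k)$ thus has finitely many accumulation points, and its terms of index $k$ and $k+2$ differ by $o(1)$. Its even and odd subsequences therefore converge, and their limits form a member of $\Lambda$. This is (ii). □

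### 2.2 Convergence from almost every vector

After removing a set of Lebesgue measure zero, we can exclude (ii) and, for large $\gamma$, allow a much larger oscillation.

**Theorem 2** *Almost every $\mathbf x_0\in\mathbb R^N$ is admissible, and for almost every $\mathbf x_0$ the following are equivalent.*

*(a) $\mathbf x_k$ converges Q-quadratically to an eigenvector of $A$ for some $\lambda_j$, of norm $\gamma/(\gamma+\lambda_j)$.*

*(b) $\|\mathbf x_k\|$ converges.*

*(c) $\Omega<\max\big\{\sqrt2\,g,\ \tfrac15\sqrt{g(\gamma+\lambda_1)}\big\}$.*

In the next two lemmas $M=\operatorname{diag}(\mu_1,\dots,\mu_n)$ acts on $\mathbb R^n$. Let $\pi(\mathbf x)=\prod_j|x_j|$. Let $U$ be the open set on which $\pi(\mathbf x)\ne0$, $\sigma$ is not an eigenvalue of $M$, and $H(\mathbf x)$ is nonsingular. The function $\det H$ is analytic on the connected set $\mathbb R^n\setminus\{0\}$ and tends to $\det M\neq0$ at infinity. Hence $U$ has full measure.

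Write $\mathbf x'=\Phi(\mathbf x)$ for one Newton step, and $t,c,s$ for the quantities $t_k,c_k,s_k$ of that step. On $U$, (2) gives $t\ne0$ and $\pi(\mathbf x')\ne0$. It also gives $s\ne0$, since $\mathbf y$ is not an eigenvector.

**Lemma 3** *On $U$,*
$$|\det \Phi'(\mathbf x)|=\frac{\pi(\mathbf x')}{\pi(\mathbf x)}\cdot\frac{\sigma^2s^2}{\sigma'|t|}. \tag{8}$$
*Moreover, $\Phi$ is injective on $\{\mathbf x\in U:t>0\}$.*

*Proof* Put $\mathbf z=\mathbf x-\mathbf x'$ and $\Pi=I-\mathbf y\mathbf y^T$. We differentiate $H(\mathbf x)(\mathbf x-\Phi(\mathbf x))=M\mathbf x-\mathbf y$, whose right side has derivative $H(\mathbf x)$. The derivatives of $\sigma$ and $\mathbf y$ are $-\sigma^2\mathbf y^T$ and $\sigma\Pi$, so
$$H\Phi'=\sigma^2\big[(\Pi\mathbf z)\mathbf y^T+\mathbf y(\Pi\mathbf z)^T+(\mathbf y^T\mathbf z)\Pi\big].$$
In an orthonormal basis beginning with $\mathbf y$ and $\Pi\mathbf z/\|\Pi\mathbf z\|$, the bracket is seen to have determinant $-\|\Pi\mathbf z\|^2(\mathbf y^T\mathbf z)^{n-2}$. Here $\|\Pi\mathbf z\|^2=s^2/\sigma'^2$ and $\mathbf y^T\mathbf z=t/(\sigma\sigma')$. By (2),
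$$\det H=\det(M-\sigma I)\Big(1+\frac{\sigma c}t\Big)=\det(M-\sigma I)\frac{\sigma'}t,\qquad \frac{\pi(\mathbf x')}{\pi(\mathbf x)}=\frac{(|t|\sigma/\sigma')^n}{|\det(M-\sigma I)|}. \tag{9}$$
Combining these identities gives (8).

Now fix $\mathbf x'$, and put $R=\mathbf y'^TM\mathbf y'$ and $\omega=\|(M-RI)\mathbf y'\|>0$. A preimage with $t>0$ satisfies
$$\mathbf y=\frac{(M-\sigma I)\mathbf y'}{\|(M-\sigma I)\mathbf y'\|},\qquad \sigma'=\frac{\omega^2+R(R-\sigma)}{\sqrt{\omega^2+(R-\sigma)^2}} .$$
The last expression has $\sigma$-derivative $-\omega^2\sigma(\omega^2+(R-\sigma)^2)^{-3/2}$, which is negative for $\sigma>0$. So $\mathbf x'$ determines $\sigma$, and then $\mathbf y$. □

By (8), $\Phi$ is a local diffeomorphism on $U$, so preimages of null sets are null. In particular, the set $U_\infty$ of points whose whole orbit lies in $U$ has full measure.

**Lemma 4** *The set of $\mathbf x_0\in U_\infty$ for which*
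$$\liminf_k\sigma_k>0,\qquad\liminf_kt_k>0,\qquad\limsup_k\frac{t_{k+1}}{\sigma_ks_k^2}<1 \tag{10}$$
*has measure zero.*

*Proof* For rational $\eta,\zeta\in(0,1)$, let $\mathcal Z$ be the set of $\mathbf x_0\in U_\infty$ such that
$$\eta\le\sigma_k\le1/\eta,\qquad t_k\ge\eta,\qquad t_{k+1}\le\zeta\sigma_ks_k^2\qquad\text{for all }k\ge0 .$$
An orbit satisfying (10) enters one of these countably many sets. It therefore suffices to show that each $\mathcal Z$ is null.

The set $\mathcal Z$ is bounded and Borel, and $\Phi$ maps it injectively into itself. By (9), $\pi(\mathbf x')/\pi(\mathbf x)\ge\pi_0$ on $\mathcal Z$ for some constant $\pi_0>0$. Choose $\kappa\in(0,1)$ with $\pi_0^\kappa>\zeta$, and put $W=\pi^{\kappa-1}\sigma/t$. This function is positive and integrable on $\mathcal Z$. Writing $t'$ for the value of $t$ at $\mathbf x'$, we get from (8)
$$\frac{W(\mathbf x')\,|\det\Phi'(\mathbf x)|}{W(\mathbf x)}=\Big(\frac{\pi(\mathbf x')}{\pi(\mathbf x)}\Big)^\kappa\frac{\sigma s^2}{t'}\ge\frac{\pi_0^\kappa}\zeta>1 .$$
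A change of variables gives
$$\int_{\mathcal Z}W\ge\int_{\Phi(\mathcal Z)}W\ge\frac{\pi_0^\kappa}{\zeta}\int_{\mathcal Z}W .$$
Hence $\mathcal Z$ is null. □

*Proof of Theorem 2* Let $\xi(\mathbf x_0)\in[0,\infty)^n$ list the norms of the projections of $\mathbf x_0$ on the eigenspaces of $A$. Polar coordinates in each eigenspace show that preimages of null sets under $\xi$ are null.

Suppose that $\xi(\mathbf x_0)\in U_\infty$. In the basis of normalized projections, the iteration on their span is the iteration in $\mathbb R^n$ started at $\xi(\mathbf x_0)$. On the orthogonal complement, $H(\mathbf x_k)=M-\sigma_kI$ is nonsingular. So $\mathbf x_0$ is admissible, and it suffices to treat $\mathbf x_0\in U_\infty\subset\mathbb R^n$.

Clearly (a) implies (b), and (b) implies (c). We assume that (c) holds and (a) fails, and we verify (10). Lemma 4 then completes the proof.

If Theorem 1 applies, the orbit tends to a 2-cycle (3). With $\mu,\tilde\mu,m$ as in Step 3 above,
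$$\sigma_k\to m,\qquad c_k\to c=1-2p=\mu/m\in(0,1),\qquad t_k\to m(1-c).$$
The quotient in (10) tends to $1/(1+c)<1$, so (10) holds.

Otherwise $[a,b]$ contains some $\mu_i$, and $w=b-a$ satisfies $\sqrt2h\le w<\frac15\sqrt{h\mu_1}$. These inequalities give $w<\mu_1/35$, and so $a>\frac{34}{35}\mu_1$. Therefore
$$w<a/34,\qquad 4w^2<0.165\,ha .$$
If $\operatorname{dist}(\mu_j,[a,b])>w$, then $y_{k,j}/y_{k,i}\to0$ by (6). Every other $\mu_j$ is within $2w$ of each point of $[a,b]$. Since $|t_k|=\|(M-\sigma_kI)\mathbf y_{k+1}\|$, we get $\limsup|t_k|\le2w$. Also $\sigma_k(1-c_k)=t_k+\sigma_k-\sigma_{k+1}$. Thus, for all large $k$,
$$|t_k|\le0.06\,\sigma_k,\qquad t_k^2\le0.17\,h\sigma_k,\qquad c_k\ge0.9 . \tag{11}$$

Fix such a $k$, and let $X$ be a random variable equal to $\mu_j$ with probability $y_{k+1,j}^2$. By (2), its mean is $R=\sigma_k+t_kc_k$ and its variance is $v=t_k^2s_k^2$. By (11),
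$$d:=R-\sigma_{k+1}=(1-c_k)(\sigma_k-t_k)>0,\qquad \frac v{hd}=\frac{t_k^2(1+c_k)}{h(\sigma_k-t_k)}<0.362 . \tag{12}$$
Distinct values of $X$ differ by at least $h$. So, for an independent copy $X'$,
$$\mathbb E|X-R|\le\mathbb E|X-X'|\le\frac1h\mathbb E|X-X'|^2=\frac{2v}h . \tag{13}$$
By (6), $t_{k+1}^{-2}=\mathbb E(X-\sigma_{k+1})^{-2}$. Jensen's inequality and (13) give $|t_{k+1}|\le\mathbb E|X-\sigma_{k+1}|\le d+2v/h$. Consequently
$$\frac{|t_{k+1}|}{\sigma_ks_k^2}\le\frac{1-t_k/\sigma_k}{1+c_k}+\frac{2t_k^2}{h\sigma_k}\le\frac{1.06}{1.9}+0.34<0.9 .$$

It remains to bound $t_{k+1}$ from below. By (13), $\mathbb E\max(R-X,0)\le v/h$. Markov's inequality and (12) yield
$$\mathbb P\Big(X<\sigma_{k+1}+\frac d4\Big)\le\frac{4v}{3hd}<0.49 .$$
Split $c_{k+1}=\sum_jy_{k+1,j}y_{k+2,j}$ according to whether $\mu_j<\sigma_{k+1}+d/4$. Applying the Cauchy–Schwarz inequality to these terms and (6) to the others, we obtain
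$$0.9\le c_{k+1}\le0.7+\frac{4\max(t_{k+1},0)}d .$$
Hence $t_{k+1}\ge d/20>0$.

If $t_{k+1}\to0$ along a subsequence, then $d\to0$ along it, and $v\to0$ by (12). So $\|(M-\sigma_{k+1}I)\mathbf y_{k+1}\|^2=v+d^2\to0$. This gives a critical accumulation point and hence (a), a contradiction. Thus (10) holds. □

For large $\gamma$, the criterion becomes a one-sided bound on $\ell_k$, that is, an asymptotic upper bound on $\|\mathbf x_k\|$.

**Corollary 1** *Let $\gamma+\lambda_1\ge100(\lambda_n-\lambda_1)^2/g$. For almost every $\mathbf x_0$, the iterates converge to an eigenvector if and only if*
$$\liminf_k\ell_k>\lambda_1-\tfrac1{10}\sqrt{g(\gamma+\lambda_1)} .$$

*Proof* For $k\ge1$ we have $\ell_k\le\lambda_n\le\lambda_1+\frac1{10}\sqrt{g(\gamma+\lambda_1)}$, so the condition implies (c). Conversely, convergence implies (b) and hence (a), so $\ell_k$ tends to an eigenvalue. □

## 3 Examples

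### 3.1 A 2-cycle of constant norm

Let $A=\operatorname{diag}(0,2)$, $\gamma=1$ and $\mathbf x^\pm=\frac14(\pm1,\sqrt3)^T$. Then
$$H(\mathbf x^\pm)=\frac12\begin{bmatrix}-1&\pm\sqrt3\\ \pm\sqrt3&5\end{bmatrix},\qquad\det H(\mathbf x^\pm)=-2,\qquad H(\mathbf x^\pm)\mathbf x^\mp=2\mathbf x^\pm .$$
The iterates are uniquely computable and alternate between $\mathbf x^+$ and $\mathbf x^-$. Their norm is always $\frac12$, while the critical points have norms $1$ and $\frac13$. So all hypotheses of [4, Theorem 1] hold, and its conclusion fails.

The gap in that proof comes after its inequality (10). The limit of the norms is shown there to be separated from each $\gamma/(\gamma+\lambda_j)$, but the possibility that it lies between two of these numbers is omitted.

### 3.2 Optimality of the constant $\sqrt2$

Fix eigenvalues $\lambda<\tilde\lambda$ and a plane spanned by corresponding eigenvectors. In the notation of Step 3, put $\varepsilon=1-\nu=(\tilde\lambda-\lambda)/(\gamma+\tilde\lambda)$. Suppose that $S>0$ and $r\in(0,1)$ satisfy
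$$D(S,rS)=\frac r{1+r},\qquad D(S,-rS)=\frac1{1-r}. \tag{14}$$
Then (7) has the solution of period four given by
$$(T_0,T_1,T_2,T_3)=(rS,S,-rS,-S),\qquad\delta_0=\delta_2=\frac1{1-r},\qquad\delta_1=\delta_3=\frac r{1+r}. \tag{15}$$
The vectors $\mathbf y_k=(T_k,1)^T/\sqrt{1+T_k^2}$ and the numbers $\sigma_k=\tilde\mu(1-\varepsilon\delta_k)$ satisfy (2). If the $\sigma_k$ are positive and are not eigenvalues of $M$, this is an admissible orbit in $\mathbb R^N$, by the first identity in (9).

**Proposition 1** *For every $A$ with $n\ge2$ and all sufficiently large $\gamma$, (1) has an admissible orbit of period four, and these orbits satisfy $\Omega\to\sqrt2\,g$ as $\gamma\to\infty$. Hence $\sqrt2$ in Theorem 1 cannot be replaced by a larger constant.*

*Proof* Choose $\tilde\lambda-\lambda=g$ and substitute $S^2=2\varepsilon v$. As a function of $(\varepsilon,v,\rho)$, the quantity $D(S,\rho S)$ extends analytically to $\varepsilon=0$, with value $v(1-\rho)^2$. At $\varepsilon=0$, the system (14) is equivalent to
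$$v=\frac1{(1-r)(1+r)^2},\qquad\frac{r(1+r)}{1-r}=1 .$$
It has a nondegenerate solution with $r=r_*$. The implicit function theorem gives solutions for small $\varepsilon>0$, with $r\to r_*$ and $\delta_0,\delta_1\to1\pm1/\sqrt2$ respectively.

The estimates $\ell_k=\tilde\lambda-g\delta_k$ therefore tend to $\lambda\mp g/\sqrt2$. These limits are not eigenvalues, by the definition of $g$. Also $\sigma_k\to1$. So the orbit is admissible for large $\gamma$, and $\Omega\to\sqrt2g$. □

### 3.3 An attracting cycle

**Proposition 2** *Suppose that $\lambda_1\le4(\lambda_2-\lambda_1)$. There is a nonempty open interval of parameters $\gamma>\max(0,-\lambda_1)$ for which (1) converges to a 4-cycle from a nonempty open set of admissible initial vectors.*

*Proof* We first work in $\mathbb R^n$, and use the plane of $\lambda_1,\lambda_2$. Put
$$r=\frac35,\qquad C=1-\frac{23\varepsilon}{16},\qquad Z=\frac{17\varepsilon}{16(1-\varepsilon)} .$$
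The product $(C+rZ)(C+Z/r)$ is less than $0.99996$ at $\varepsilon=0.188$ and greater than $1.0005$ at $\varepsilon=0.189$. Choose $\varepsilon$ in between for which it equals $1$. The corresponding parameter
$$\gamma=(\lambda_2-\lambda_1)\frac{1-\varepsilon}{\varepsilon}-\lambda_1$$
exceeds $\max(0,-\lambda_1)$, because $(1-\varepsilon)/\varepsilon>4$.

Set $S^2=Z/(rC)$. Let $c,s$ correspond to $S$, and $c',s'$ to $rS$, as in (4). Then $cc'=C$ and $ss'=Z$, so $D(S,\pm rS)=\frac{23}{16}\mp\frac{17}{16}$. This is (14). Since $0<\sigma_0<\mu_1<\sigma_1<\mu_2$, the cycle (15) is admissible.

Near the cycle put $\psi_k=\log|T_k|$. The pair $(\psi_k,\psi_{k+1})$ is a smooth local coordinate system for $\mathbf x_k$ in the plane, because $T_{k+1}/T_k=\delta_k/(\delta_k-1)$. From (4),
$$\frac{\partial D}{\partial\log|T|}=\frac{cc's^2-\nu ss'c^2}{\varepsilon}.$$
Hence the linearization of (7) is $\dot\psi_{k+1}=a_k\dot\psi_k+b_k\dot\psi_{k-1}$, with coefficients of period two:
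$$a_0=1-\tfrac4{15}u'_+,\qquad b_0=-\tfrac4{15}u_+,\qquad a_1=1+\tfrac{64}{15}u_-,\qquad b_1=\tfrac{64}{15}u'_- .$$
Here $u_\pm=Cs^2/\varepsilon\pm\frac{17}{16}(1-s^2)$, and $u'_\pm$ is the same expression with $s'$ in place of $s$.

For $0.188<\varepsilon<0.189$ we have $C\in(0.728,0.730)$ and $Z\in(0.245,0.248)$. Thus
$$\frac C\varepsilon\in(3.85,3.89),\quad s^2=\frac Z{Z+rC}\in(0.358,0.363),\quad s'^2=\frac{rZ}{C+rZ}\in(0.167,0.170).$$
It follows that
$$a_0\in(0.58,0.60),\quad b_0\in(-0.56,-0.54),\quad a_1\in(3.9,4.2),\quad b_1\in(-1.1,-0.9).$$
The matrix of two linearized steps has trace $a_0a_1+b_0+b_1\in(0.6,1.1)$ and determinant $b_0b_1\in(0.48,0.62)$. Its eigenvalues are therefore nonreal, of modulus less than $0.8$. So the cycle is attracting within the invariant plane.

By (6), the multiplier of the cycle in a direction $\mathbf e_j$, $j\ge3$, is $\prod_{k=0}^3t_k/(\mu_j-\sigma_k)$. The same product equals $1$ for $j=2$, by periodicity. Since $\sigma_k<\mu_2<\mu_j$, these multipliers lie in $(0,1)$.

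All multipliers are thus inside the unit disc. The cycle attracts a neighbourhood in $\mathbb R^n$, and it persists for nearby $\gamma$. Orbits from a small enough neighbourhood are admissible and have no $\sigma_k$ equal to an eigenvalue of $M$. Since (1) commutes with sign changes of the coordinates, we obtain an open set of such starting points in $(0,\infty)^n$. Its preimage under the map $\xi$ from the proof of Theorem 2 is the required open subset of $\mathbb R^N$. □

## 4 Conclusion

For $\gamma>\max(0,-\lambda_1)$ and an admissible start, an oscillation of the eigenvalue estimates below $\sqrt2\,g$ forces convergence to an eigenvector or to a 2-cycle (3), and no larger constant works for all $\gamma$. For almost every start the 2-cycles do not occur, and the threshold rises to $\max\{\sqrt2\,g,\frac15\sqrt{g(\gamma+\lambda_1)}\}$. This restores, outside a null set, the equivalence between convergence of $\mathbf x_k$ and of $\|\mathbf x_k\|$ stated in [4]. The substitution $\mathbf x\mapsto B^{1/2}\mathbf x$ transfers these results to the iteration [4, (35)] for $A\mathbf x=\lambda B\mathbf x$ with $B$ symmetric positive definite.

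Proposition 2 rules out an unconditional almost everywhere convergence theorem valid for all $A$ and $\gamma$. We have not determined whether the growth rate $\sqrt\gamma$ in Theorem 2 is optimal, or whether attracting cycles occur for arbitrarily large $\gamma$ when $A$ is fixed.
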